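\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Robust Latent Variable Graph Recovery from Logarithmically Many Samples: Optimal Rates and a Computational Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

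\begin{abstract}
We study recovery of the signed graph of a sparse matrix $S$ from $N$ samples of a $p$-variate Gaussian law with precision matrix $S-L$, when a fraction $\epsilon$ of the samples are outliers. The matrix $L$ has rank at most $r$ and incoherence $\mu$, and its eigenvalues may have any signs and sizes. We assume that $S$ and $S^{-1}$ have bounded row sums and that $d\mu r/p$ is small, where $d$ is the maximal degree. We show that $S$ can be estimated entrywise at the rate $\epsilon+\sqrt{\log p/N}+\mu r/\sqrt{pN}$ once $N\gtrsim r+\log p$. For $\mu r\le\sqrt{p\log p}$ we prove matching converses: edges of size $\beta$ can be recovered exactly if and only if, up to constants, $\beta\gtrsim\epsilon$ and $N\gtrsim r+\log p/\beta^2$. The previous guarantee for this model needs a number of samples quadratic in $p$ and $\epsilon=O(1/p)$. For $\mu r\le\sqrt p/\log N$, a polynomial-time estimator succeeds with $N\gtrsim r^2\log(2r)+\log p/\beta^2$. We also show that efficient statistical query algorithms need $N\ge r^{2-o(1)}$ for every fixed $\epsilon>0$. This gap disappears if either the outliers or the latent variables are removed.
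\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{sparse} Gaussian graphical model is seldom observed directly. Hidden variables subtract a positive semidefinite (PSD) matrix of low rank from its precision matrix \cite{CPW}. Conditioning on linear measurements adds such a matrix \cite{PS}. The observed precision matrix is then
\[
\Sigma^{-1}=S-L,
\]
where $S$ carries the graph and $L$ is a low-rank matrix that may be indefinite. In addition, some samples may not come from the model at all.

Peng and Shen \cite{PS} brought these three effects together. They asked when a tractable estimator can recover the signed graph exactly from contaminated samples, and which conditions no estimator can avoid. This paper answers both questions over a class that is much larger than theirs, with matching upper and lower bounds for ranks up to about $\sqrt p$.

\subsection{What Is Known}

\emph{Latent variables without outliers.} The convex program of \cite{CPW} is analyzed for $N\gtrsim p$. Ren and Zhou \cite{RZ} reach the entrywise rate $\sqrt{\log p/N}$ when $\Sigma$ has bounded spectrum, $L$ has bounded row sums, and the entries of $L$ are already below that rate; see also \cite{RSZZ}. At the other extreme, principal components remove factors whose eigenvalues have order $p$ \cite{FLM}. Shah et al.\ \cite{RSVP} treat intermediate strengths using the span of the samples. Their bounds contain bias terms that depend on the factor eigenvalues.

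\emph{Outliers without latent variables.} Entrywise robust covariances can be plugged into sparse precision estimators \cite{LT}. The optimal spectral error for a general covariance is $\epsilon+\sqrt{p/N}$ \cite{CGR}. Filtering gives efficient robust estimators from about $p^2$ samples \cite{DKKLMS}. There is evidence that a quadratic sample size is needed for efficient covariance estimation \cite{DKS} and for ill-conditioned regression \cite{DKoS,ABCS}.

\emph{Both together.} The closest work is \cite{PS}. On a class of nearly isotropic models, it recovers edges of size $\sqrt{\mu r\log p/N}$ from $N\gtrsim p^2\log p/(\mu r\nu^2)$ samples. Here $\nu$ is the smallest nonzero eigenvalue modulus of $L$. The contamination bias has order $\epsilon p$.

\subsection{What Is Missing}

\emph{(G1) Few samples and many outliers.} We know of no guarantee for latent-variable graph recovery that allows both $N\ll p$ and a constant $\epsilon$ with factors of unrestricted strength. The two difficulties interact. Outliers can create $\epsilon N$ false factors, and strong factors inflate the variances to which robust entrywise errors are proportional.

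\emph{(G2) The spectrum of $L$.} The bounds above restrict or depend on the eigenvalues of $L$, although the graph does not involve them.

\emph{(G3) The cost of tractability.} The converses of \cite{PS} address neither contamination nor computation.

\subsection{Approach}

We do not try to estimate $L$ when $N<p$. Instead we construct $O(r)$ linear combinations of the variables that serve as proxies for the latent factors.

\emph{Proxies (G1, G2).} The span of a batch of samples contains good proxies for every factor strong enough to matter. Outliers cannot spoil this, because the span still contains the span of the clean samples. A filter then reduces the dimension to $O(r)$. The span of the samples is used for a different estimator in \cite{RSVP}, and our filter scores follow \cite{SIFT}.

\emph{Negative eigenvalues (G2).} Under strong conditioning, a variable can be predicted almost perfectly from non-neighbors. Such a prediction needs large coefficients, so we exclude it by adding independent noise to the proxies.

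\emph{Scalar estimation (G1).} As in \cite{RSZZ}, we read $S_{ij}$ from a regression of $(x_i,x_j)$ on the remaining variables. Given the proxies, this only requires conditional variances. We estimate them by an S-estimator \cite{RY}, calibrated to remove the bias of order $r/N$.

\emph{Refinement.} These steps leave a bias $\mu r/p$. For $N\gtrsim p$ we remove it by a contraction, in the spirit of alternating methods for robust principal components \cite{Net}.

\subsection{Contributions}

\begin{enumerate}
\item \emph{Recovery} (Section~\ref{sec:upper}). Theorem~\ref{thm:main} gives an entrywise rate with no irrepresentability, near-isotropy, or eigenvalue condition on $L$, together with a polynomial-time version. Corollary~\ref{cor:inertia} recovers the rank and inertia.
\item \emph{Information-theoretic limits} (Section~\ref{sec:lower}). The sample size and the contamination level are optimal up to constants for $\mu r\le\sqrt{p\log p}$. This range is maximal up to a factor $\sqrt{\log p}$ (Theorem~\ref{thm:lower}, Corollary~\ref{cor:sharp}).
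\item \emph{A computational limit} (Section~\ref{sec:sq}). With outliers, efficient statistical query algorithms need a sample size nearly quadratic in $r$, even for an edge of constant size (Theorem~\ref{thm:sq}).
\end{enumerate}

\subsection{Scope}

Our constants depend on the row sums of $S$ and $S^{-1}$. The observations are independent, so an adversary who inspects the whole sample is not covered. For $\mu r\gg\sqrt{p\log p}$ our upper and lower bounds do not match, and we do not show that the last term in Theorem~\ref{thm:main}(b) is needed. Theorem~\ref{thm:sq} concerns a restricted model of computation. It is evidence for hardness in general, not a proof of it.

\subsection{Organization}

Section~\ref{sec:model} defines the class and the estimator. Sections~\ref{sec:upper}--\ref{sec:sq} state the results, and the appendices prove them.

\section{Model, Estimand, and Estimator}
\label{sec:model}

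\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{\infty\to\infty}$ for the largest absolute row sum. The orthogonal projector onto a subspace $\cW$ is $P_{\cW}$, and the \emph{leverage} of $\cW$ is $\max_i\|P_{\cW}e_i\|^2$. The letters $c,C$ denote small and large positive constants that depend only on the number $M$ below. Polynomial time means a number of arithmetic operations, spectral decompositions, and convex programs that is polynomial in $p$ and $N$.

\subsection{The Parameter Class}

\begin{definition}\label{def:class}
Let $p\ge3$ and $d,r,\mu,M\ge1$. Put $D=d+1$ and $\kappa=\mu r/p$. The class $\cF$ consists of the pairs of symmetric $p\times p$ matrices $(S,L)$ with $S\succ0$ and $S-L\succ0$ such that
\begin{enumerate}
\item[(F1)] each row of $S$ has at most $d$ nonzero off-diagonal entries;
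\item[(F2)] $\|S\|_{\infty\to\infty}\le M$ and $\|S^{-1}\|_{\infty\to\infty}\le M$;
\item[(F3)] $\rank L\le r$, and $\range(L)$ has leverage at most $\kappa$.
\end{enumerate}
The subclass $\cF_\beta$ also requires every nonzero off-diagonal entry of $S$ to have modulus at least $\beta$.
\end{definition}

The estimand is the \emph{signed graph}, that is, the off-diagonal sign pattern of $S$. Put $\Sigma=(S-L)^{-1}$. Neither $\|\Sigma\|$ nor $\|\Sigma^{-1}\|$ is bounded on $\cF$.

We observe $N$ independent samples from a law $P$ with
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(P,\cN(0,\Sigma)\big)\le\epsilon .
\end{equation}
This includes the Huber model $P=(1-\epsilon)\cN(0,\Sigma)+\epsilon\Psi$ with $\Psi$ arbitrary. Our upper bounds hold under \eqref{eq:tv}, and our lower bounds hold already in the Huber model. Estimators may be randomized and may use $d,r,\mu,M,\epsilon$.

\begin{remark}[Relation to earlier conditions]
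We will assume $D\kappa\le c$, the usual condition for separating a sparse matrix from a low-rank one \cite{HKZ}. The comparison class of \cite{PS} has $32D\sqrt\kappa\le1$ and $\|S-L-I\|_{\infty\to\infty}\le1/200$. There, $\|L\|_\infty\le\kappa\|L\|$ shows that $a=\|S-I\|_{\infty\to\infty}$ satisfies $a\le D\kappa(a+\frac1{200})+\frac1{200}$. Hence $a\le1/100$, and that class lies in $\cF$ with $M=2$.
\end{remark}

\subsection{The Estimator}
\label{sec:est}

The first stage uses three disjoint batches of samples. For each pair $A=\{i,j\}$ it performs four steps.
\begin{enumerate}
\item \emph{Span.} Let $\cB$ be the span of the first batch, with the coordinates in $A$ set to zero.
\item \emph{Reduce.} Use the second batch to compute a subspace $\cP\subseteq\cB$ of dimension less than $4r$ (Lemma~\ref{lem:reduce}).
\item \emph{Condition.} Let $F$ be an orthonormal basis of $\cP$ and put $f=F^\top x+g$, with independent $g\sim\cN(0,2MI)$. Use the third batch to estimate each entry of the nominal conditional covariance $\Xi=\Cov(x\mid f)$ (Lemma~\ref{lem:condvar}). Let $\hat\Xi$ be a nearest PSD matrix in $\|\cdot\|_\infty$.
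\item \emph{Regress.} For $b\in\{(1,0),(0,1),(1,1)\}$ solve
\begin{equation}\label{eq:qp}
\hat Q(b)=\min\{a^\top\hat\Xi a:\ a_A=b,\ \|a\|_1\le2M^2\}.
\end{equation}
These three values define a quadratic form on $\R^2$. The inverse of its matrix estimates $S_{AA}$.
\end{enumerate}
If the target error is below $c\kappa$, a second stage iterates the update of Lemma~\ref{lem:refine}. The graph is then obtained by thresholding.

\section{Exact Recovery of the Signed Graph, Rank, and Inertia}
\label{sec:upper}

\subsection{Main Result}

Define
\begin{equation}\label{eq:rate}
\cR=\epsilon+\sqrt{\frac{\log p}{N}}+\frac{\mu r}{\sqrt{pN}}.
\end{equation}

\begin{theorem}[Robust entrywise rate]\label{thm:main}
Let $D\kappa\le c$ and $C(r+\log p)\le N\le e^p$. The following bounds hold with probability at least $1-1/p$, for every $(S,L)\in\cF$ and every $P$ satisfying \eqref{eq:tv}.
\begin{enumerate}
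\item[(a)] There is an estimator with $\|\hat S-S\|_\infty\le C\cR$. If $\epsilon=0$, it runs in polynomial time.
\item[(b)] If also $N\ge Cr^2\log(2r)$, there is a polynomial-time estimator with
\[
\|\hat S-S\|_\infty\le C\cR+C\kappa\min\{1,\ \epsilon\sqrt p\log N\}.
\]
\end{enumerate}
On $\cF_\beta$, if $\beta$ exceeds twice the error bound, thresholding at that bound returns the signed graph exactly.
\end{theorem}

The last term in (b) is $O(\cR)$ in each of three cases: $N\le p$, $\kappa\le\epsilon$, or $\mu r\log N\le\sqrt p$.

\emph{Proof outline.} Consider a factor with covariance eigenvalue $t\ge1$. Ignoring it biases an entry by $\kappa t$. The span of $N$ samples contains a vector that cancels it exactly, at the price of a variance $\kappa+\kappa p/(Nt)$. We take the better option for each factor, which costs at most $C\kappa(1+\sqrt{p/N})$. The regression makes this choice implicitly, so no eigengap is needed (Appendix~\ref{app:first}). The second stage replaces the remaining term $\kappa$ by $\kappa$ times the spectral error of a robust covariance estimate (Appendix~\ref{app:second}).

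\subsection{Rank and Inertia}

\begin{corollary}\label{cor:inertia}
In the setting of Theorem~\ref{thm:main}, suppose that the nonzero eigenvalues of $L$ have modulus at least $\nu$, where
\[
1\ge\nu\ge C\Big(D\epsilon+\sqrt{(p+D^2\log p)/N}\Big).
\]
Then the numbers of positive and negative eigenvalues of $L$ can be recovered with probability at least $1-2/p$. This takes polynomial time if $\epsilon=0$, or if $N\ge Cr^2\log(2r)$ and $\nu\ge C\epsilon\sqrt p\log N$.
\end{corollary}

For $D^2\log p\le p$, the sample size is $O(p/\nu^2)$. This meets the inertia converse of \cite{PS} and removes the excess factor $p\log p/(\mu r)$ in the guarantee there.

\section{Information-Theoretic Limits}
\label{sec:lower}

In this section and the next, assume $M\ge3$, $\mu\ge C$, and $D\kappa\le c$.

\subsection{Lower Bounds}

\begin{theorem}[Converses]\label{thm:lower}
Let $0<\beta\le1/4$. In each of the following cases, every estimator of the signed graph errs with probability at least $1/3$ for some $(S,L)\in\cF_\beta$ and some Huber contamination:
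\begin{enumerate}
\item[(i)] $\beta\le\epsilon$;
\item[(ii)] $N\le c\,(r+\beta^{-2}\log p)$;
\item[(iii)] $\mu r\ge\sqrt p$, $\beta\le c\kappa$, and $N\le c\,\mu r/(\sqrt p\,\beta^2)$.
\end{enumerate}
\end{theorem}

Part (i) and the logarithmic term in (ii) use the standard arguments of \cite{CGR} and \cite{WWR}.

\subsection{Comparison with the Upper Bound}

\begin{corollary}[Optimal sample complexity]\label{cor:sharp}
Let $\mu r\le\sqrt{p\log p}$, $\beta\le1/4$, and $N\le e^p$. The signed graph can be recovered over $\cF_\beta$ with probability at least $1-1/p$ if
\[
\beta\ge C\epsilon\qquad\text{and}\qquad N\ge C\Big(r+\frac{\log p}{\beta^2}\Big).
\]
Both conditions are necessary up to constants. If $\beta\ge C\kappa$ or $\mu r\log N\le\sqrt p$, recovery takes polynomial time once also $N\ge Cr^2\log(2r)$.
\end{corollary}

This follows from Theorems~\ref{thm:main} and~\ref{thm:lower}, because $\cR\le\epsilon+2\sqrt{\log p/N}$ in this range. Thus $r$ latent or conditioning directions of arbitrary strength cost only $O(r)$ extra samples, up to constants. By Theorem~\ref{thm:lower}(iii), this conclusion fails for weak edges once $\mu r\gg\sqrt p\log p$.

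\section{A Computational Limit}
\label{sec:sq}

A statistical query (SQ) algorithm accesses $P$ by submitting functions $\phi:\R^p\to[0,1]$. The oracle $\mathrm{VSTAT}(N)$ returns $\pi=\E_P\phi$ up to an error $\max\{1/N,\sqrt{\pi(1-\pi)/N}\}$, which is the accuracy of $N$ samples \cite{FGRVX}.

\begin{theorem}[Quadratic cost of the rank]\label{thm:sq}
Let $\epsilon,\eta\in(0,1)$ and $N\le e^{-C/\epsilon}r^{2-\eta}$. Suppose that an SQ algorithm with access to $\mathrm{VSTAT}(N)$ recovers the graph with probability at least $2/3$, for all $(S,L)\in\cF_{1/2}$ with $L\succeq0$ and all Huber contaminations of level $\epsilon$. Then it makes at least $\lfloor\exp(r^{\eta/2}/4)\rfloor/(6r^2)$ queries.
\end{theorem}

The proof places a hard robust regression instance, of the type constructed in \cite{DKS,DKoS,ABCS}, inside the latent space. For fixed small $\epsilon$, the rank therefore enters the statistical sample size as $r$, and the efficient one as $r^{2+o(1)}$ to the extent that SQ bounds predict hardness. Both mechanisms are needed for this gap. Theorem~\ref{thm:main}(a) is efficient without outliers, and Theorem~\ref{thm:main}(b) has no extra sample cost for bounded $r$.

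\section{Conclusion}

For ranks up to about $\sqrt p$, exact recovery of the signed graph is governed by the two conditions $\beta\gtrsim\epsilon$ and $N\gtrsim r+\log p/\beta^2$. The signs and sizes of the eigenvalues of $L$ play no role. Outliers and latent variables interact through computation, where the cost of the rank becomes quadratic. It remains to treat fully adaptive corruption and ill-conditioned $S$, and to find the exact dependence of the computational cost on $\epsilon$.

\appendices

\section{Tools}

Put $\ell=\log p$ and $\rho_n=\epsilon+\sqrt{\ell/n}$. We write ``w.h.p.'' for probability at least $1-p^{-k}$, where the constant $k$ is as large as we need. Each proof of an upper bound takes a union over $O(p^4)$ such events. We may assume $\cR\le c$, since otherwise $\hat S=0$ proves Theorem~\ref{thm:main}.

By \eqref{eq:tv}, each observation can be coupled with an \emph{ideal} observation of law $\cN(0,\Sigma)$. The pairs are independent, and the two members of a pair differ with probability at most $\epsilon$. An observation is \emph{clean} if they agree and \emph{corrupted} otherwise. A \emph{batch} is a set of observations not used before, and statements about it are conditional on the earlier batches. We only use batch sizes $n$ with $\rho_n\le c$. W.h.p., such a batch has at most $2\epsilon n+C\ell\le C\rho_nn$ corrupted points.

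We use three standard facts \cite{Ver,Tropp}.
\begin{itemize}
\item An $n\times q$ standard Gaussian matrix has singular values between $\sqrt n-\sqrt q-t$ and $\sqrt n+\sqrt q+t$, except with probability $2e^{-t^2/2}$.
\item (VC inequality.) For $n$ i.i.d.\ points in $\R^q$, w.h.p.\ every slab $\{y:|u^\top y|\le t\}$ has empirical frequency within $C\sqrt{(q+\ell)/n}$ of its probability.
\item (Matrix Chernoff.) A sum $X$ of independent $m\times m$ PSD matrices of norm at most $b$ satisfies $\Pr(\|X\|\ge t)\le m2^{-t/b}$ for $t\ge6\|\E X\|$.
\end{itemize}

\begin{lemma}[Covariance structure]\label{lem:structure}
Let $\Theta=S^{-1}$, $T=\Sigma-\Theta$, and $\mathcal V=\range(T)$. Then $\dim\mathcal V\le r$, and $\mathcal V$ has leverage at most $M^4\kappa$. Moreover, $T=T_+-T_-$ for PSD matrices $T_\pm$ with ranges in $\mathcal V$, where $T_-\preceq MP_{\mathcal V}$ and $0\prec\Sigma-T_+\preceq MI$.
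\end{lemma}
\begin{proof}
By (F2), the eigenvalues of $S$ lie in $[1/M,M]$. Since $T=\Theta L\Sigma$, we have $\mathcal V=\Theta\range(L)$. For $v=\Theta u$ with $u\in\range(L)$,
\[
\|v\|_\infty\le M\|u\|_\infty\le M\sqrt\kappa\|u\|\le M^2\sqrt\kappa\|v\|.
\]
Let $G_\pm$ be the positive and negative parts of $\Theta^{-1/2}T\Theta^{-1/2}$, and put $T_\pm=\Theta^{1/2}G_\pm\Theta^{1/2}$. Since $\Sigma\succ0$, we have $G_-\prec I$. So $T_-\prec\Theta\preceq MI$, and $\Sigma-T_+=\Theta-T_-$.
\end{proof}

An ideal observation is thus the sum of a \emph{factor part} with law $\cN(0,T_+)$ and an independent Gaussian \emph{noise part} with covariance at most $MI$.

\begin{lemma}[Stability]\label{lem:stable}
Let $y_1,\dots,y_n$ be i.i.d.\ $\cN(0,I_q)$ with $n\ge q+\ell$. W.h.p., for all $\alpha\le1/2$ and all $\omega\in[0,1]^n$ with $\sum_k(1-\omega_k)\le\alpha n$,
\[
\Big\|\frac1n\sum_k\omega_ky_ky_k^\top-I\Big\|\le C\sqrt{\frac{q+\ell}{n}}+C\alpha\log\frac1\alpha .
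\]
\end{lemma}
\begin{proof}
The singular value bound handles $\omega\equiv1$. With a union bound, it also gives $\|\sum_{k\in J}y_ky_k^\top\|\le C(q+\ell+|J|\log(en/|J|))$ for all $J$. The vector $1-\omega$ is a convex combination of indicators of sets with $|J|\le\lceil\alpha n\rceil$.
\end{proof}

\emph{Downweighting.} We use the usual filtering step \cite{DKKLMS,SIFT}. Start from $\omega\equiv1$. Given scores $s_k\ge0$, replace $\omega_k$ by $\omega_k(1-s_k/s_{\max})$, where $s_{\max}$ is the largest score of a point with positive weight. Each step sets a weight to zero, so there are at most $n$ steps. Suppose that the points are labeled good or bad, and that at each step the good points carry at most half of $\sum_k\omega_ks_k$. Then each step removes at least as much bad weight as good weight. Hence the good points lose a total weight of at most the number of bad points.

\begin{lemma}[Dimension reduction]\label{lem:reduce}
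Given a subspace $\cB$ and a batch of size $n\ge C(\dim\cB+\ell)$, one can compute in polynomial time a subspace $\cP\subseteq\cB$ with $\dim\cP<4r$ such that, w.h.p.,
\[
u^\top\Sigma u\le128M\|u\|^2\qquad\text{for all }u\in\cB\cap\cP^\perp.
\]
\end{lemma}
\begin{proof}
Let $y_k=P_{\cB}x_k$, and let $Y_\omega$ have rows $\sqrt{\omega_k}\,y_k^\top$, singular values $\sigma_1\ge\sigma_2\ge\cdots$, and right singular vectors $v_l$. Put $\sigma_*=8\sqrt{Mn}$. While $\sigma_{4r}>\sigma_*$, downweight with the scores $s_k=\sum_{l\le4r}(v_l^\top y_k)^2/\sigma_l^2$.

Let $U$ hold the first $4r$ left singular vectors. Then $\omega_ks_k$ is the squared norm of row $k$ of $U$, and these numbers sum to $4r$. W.h.p., the matrix of projected noise parts has norm at most $2\sqrt{Mn}$. So the submatrix of clean rows of $U$ is a matrix of rank at most $r$ plus a matrix of norm at most $1/4$. It also has norm at most $1$. Its squared Frobenius norm is therefore at most $r+4r/16<2r$, as downweighting requires.

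On termination, let $\cP$ be spanned by the $v_l$ with $\sigma_l>\sigma_*$. Apply Lemma~\ref{lem:stable} to the whitened ideal points in $\cB$, with weight zero at corrupted indices. For $u\in\cB\cap\cP^\perp$ it gives $\frac n2u^\top\Sigma u\le\|Y_\omega u\|^2\le\sigma_*^2\|u\|^2$.
\end{proof}

In the next two lemmas, the ideal points of the batch have law $\cN(0,\Gamma)$ on $\R^q$, with $\Gamma\succ0$ arbitrary. An estimate $\hat\Gamma$ has \emph{relative error} $\delta$ if $(1-\delta)\Gamma\preceq\hat\Gamma\preceq(1+\delta)\Gamma$. The first lemma adapts the estimators of \cite{CGR} and \cite{DKKLMS}.

\begin{lemma}[Covariance]\label{lem:cov}
W.h.p.\ one can achieve
\begin{enumerate}
\item[(a)] relative error $C(\epsilon+\sqrt{(q+\ell)/n})$, if $n\ge C(q+\ell)$;
\item[(b)] relative error $C\sqrt{\rho_n}$ in polynomial time, if $n\ge C(q^2\log(2q)+\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
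(a) Put $\alpha=\epsilon+\sqrt{(q+\ell)/n}$. By the VC inequality, the observed frequency of every slab is within $C_1\alpha$ of its nominal probability. Choose $\hat\Gamma\succ0$ such that, for all $u\ne0$, the frequency of $\{(u^\top y)^2\le u^\top\hat\Gamma u\}$ is within $C_1\alpha$ of $\Pr(\chi_1^2\le1)$. The matrix $\Gamma$ is feasible. For any feasible $\hat\Gamma$, the $\chi_1^2$ distribution function differs by at most $2C_1\alpha$ between $1$ and $u^\top\hat\Gamma u/u^\top\Gamma u$. This gives the claim.

(b) Let $\pi_k=\omega_k/\sum_j\omega_j$ and $\Gamma_\omega=\sum_k\pi_ky_ky_k^\top$. Maximize the $\pi$-variance of $y^\top By$ over symmetric $B$ with $\|\Gamma_\omega^{1/2}B\Gamma_\omega^{1/2}\|_F=1$. This is an eigenvalue problem. If the maximum $v$ is at most a constant $C_2$, output $\Gamma_\omega$. Otherwise downweight, using the squared deviations of $y_k^\top By_k$ from its $\pi$-mean as scores, and repeat. The procedure is equivariant, so we take $\Gamma=I$.

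\emph{A good set.} Let $Z$ be the least number of ideal points whose deletion leaves
\begin{equation}\label{eq:fourth}
\sum_k\langle B,y_ky_k^\top-I\rangle^2\le C_1n\|B\|_F^2\quad\text{for all symmetric }B.
\end{equation}
Put $R=\sqrt{n/\log(2q)}$, so that $R\ge\max\{3q,n^{1/4}\}$. Then $\Pr(\|y\|^2>R)\le e^{-R/8}\le C/\sqrt n$. If $\|y\|^2\le R$, then $\|yy^\top-I\|_F^2\le2R^2$. Also $\E\langle B,yy^\top-I\rangle^2=2\|B\|_F^2$. Delete the points with $\|y\|^2>R$. Markov's inequality and matrix Chernoff then show that $Z\le C\sqrt n$ with probability at least $1/2$, if $C_1$ is large. Changing one point changes $Z$ by at most one, so the bounded differences inequality gives $Z\le C\sqrt{n\ell}$ w.h.p. Let the good set $\cG$ consist of the clean points that survive an optimal deletion. At most $C\rho_nn$ points are bad.

\emph{Each step is valid.} Suppose that all previous steps were valid. Then $\sum_k\omega_k\ge n/2$, and the bad points have $\pi$-mass $b\le C\rho_n$. Lemma~\ref{lem:stable} gives $\Gamma_\omega\succeq I/2$, so $\|B\|_F\le2$. For any numbers $\phi_k$ with $\pi$-mean $m$ and $\pi$-variance $v$, Cauchy--Schwarz on the bad points gives
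\begin{equation}\label{eq:shift}
(1-b)|m|\le\Big|\sum_{\cG}\pi_k\phi_k\Big|+\sqrt{bv}.
\end{equation}
Take $\phi_k=\langle B,y_ky_k^\top-I\rangle$. By \eqref{eq:fourth}, $\sum_{\cG}\pi_k\phi_k^2\le8C_1$. Hence
\[
\sum_{\cG}\pi_k(\phi_k-m)^2\le16C_1+2m^2\le144C_1+16bv\le v/2,
\]
provided that $b\le1/64$ and $v>C_2=576C_1$.

\emph{Termination.} For a unit vector $u$, put $\gamma=u^\top\Gamma_\omega u$ and $\phi_k=(u^\top y_k)^2-1$. These numbers have mean $\gamma-1$ and variance at most $C_2\gamma^2$. Since $(q+\ell)/n\le C\rho_n$, Lemma~\ref{lem:stable} and \eqref{eq:shift} give $|\gamma-1|\le C\sqrt{\rho_n}(1+\gamma)$. The claim follows.
\end{proof}

\begin{lemma}[Conditional variance]\label{lem:condvar}
Write an ideal point as $(y,f)\in\R\times\R^{q-1}$, and let $\sigma^2=\Var(y\mid f)$. If $n\ge C(q+\ell)$, then w.h.p.\ $\sigma^2$ can be estimated with relative error $C\rho_n$. This takes polynomial time if $\epsilon=0$ or $n\ge Cq^2\log(2q)$.
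\end{lemma}
\begin{proof}
Define the nondecreasing function
\[
\Phi(s)=\sup_w\frac1n\sum_k\exp\Big(-\frac{(y_k-w^\top f_k)^2}{2s^2}\Big).
\]
Replacing the data by the ideal data changes $\Phi$ by at most $C\rho_n$, uniformly in $s$. For the ideal data, a change of variable in $w$ shows that this function equals $\Phi_0(s/\sigma)$, where $\Phi_0$ is computed from a $\cN(0,I_q)$ sample. The number $m=\E\Phi_0(1)$ depends only on $n$ and $q$. Put $\hat\sigma=\inf\{s:\Phi(s)\ge m\}$.

By bounded differences, $|\Phi_0(1)-m|\le C\rho_n$ w.h.p. It therefore suffices to show that, w.h.p.,
\begin{equation}\label{eq:slope}
\Phi_0(s+h)\ge\Phi_0(s)+ch\qquad(\tfrac12\le s\le1,\ 0\le h\le\tfrac12).
\end{equation}
By the VC inequality, for every $w$ the absolute residuals have an empirical distribution function within $0.01$ of that of $|\cN(0,1+\|w\|^2)|$. So the objective at $w$ is within $0.01$ of $(1+(1+\|w\|^2)/s^2)^{-1/2}$. Comparison with $w=0$ shows that every near-maximizer has $1+\|w\|^2\le5$. At least one fifth of its absolute residuals then lie in $[1,2]$. Each of the corresponding terms has derivative at least $c$ in $s\in[\frac12,\frac32]$, and the other terms are nondecreasing. This proves \eqref{eq:slope}.

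For $q=1$, the estimator solves a monotone scalar equation with $m=2^{-1/2}$, so it is efficient. For $\epsilon=0$, use the residual sum of squares, which has law $\sigma^2\chi^2_{n-q+1}$.

In the remaining case, use half of the batch to obtain $\hat\Gamma$ with relative error $\delta=C\sqrt{\rho_n}$ from Lemma~\ref{lem:cov}(b). Let $a_*$ and $\hat a$ minimize $a^\top\Gamma a$ and $a^\top\hat\Gamma a$ subject to $a_1=1$, and put $u=\hat a-a_*$. Then $u^\top\Gamma a_*=u^\top\hat\Gamma\hat a=0$. In the norm defined by $\Gamma$,
\[
\|u\|_\Gamma^2=u^\top(\Gamma-\hat\Gamma)\hat a\le\delta\|u\|_\Gamma\|\hat a\|_\Gamma .
\]
Since $\|\hat a\|_\Gamma^2=\sigma^2+\|u\|_\Gamma^2$, we get $\sigma^2\le\|\hat a\|_\Gamma^2\le\sigma^2/(1-\delta^2)$. Estimate $\|\hat a\|_\Gamma^2$ from the other half, using the case $q=1$.
\end{proof}

\section{Analysis of the First Stage}
\label{app:first}

The three batches of Section~\ref{sec:est} have sizes $n=\lfloor cN\rfloor$, $\lfloor N/10\rfloor$, and $\lfloor N/10\rfloor$, so that Lemma~\ref{lem:reduce} applies in Step~2. Put $\gamma=\sqrt{1+p/n}$ and fix a pair $A$.

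\begin{lemma}[Proxy space]\label{lem:proxy}
W.h.p., for every $a\in\R^p$ there is $w\in\cP$ with
\begin{equation}\label{eq:proxy}
\|w\|^2+(a-w)^\top T_+(a-w)\le C\gamma\|P_{\mathcal V}a\|^2\le C\gamma\kappa\|a\|_1^2 .
\end{equation}
\end{lemma}
\begin{proof}
The second inequality follows from Lemma~\ref{lem:structure}.

\emph{Removing the pair.} Let $\Pi$ set the coordinates in $A$ to zero, and let $V$ be an orthonormal basis of $\mathcal V$. Then $V^\top\Pi V\succeq(1-2M^4\kappa)I\succeq I/2$. The vector $a'=\Pi V(V^\top\Pi V)^{-1}V^\top a$ satisfies $V^\top a'=V^\top a$ and $\|a'\|^2\le2\|P_{\mathcal V}a\|^2$. Write $\Pi T_+\Pi=O\Lambda O^\top$, where $O$ has at most $r$ orthonormal columns and $\Lambda\succ0$ is diagonal. For $w\in\range(\Pi)$,
\[
(a-w)^\top T_+(a-w)=\|\Lambda^{1/2}O^\top(a'-w)\|^2 .
\]

\emph{A vector in the span.} Let $X$ have rows $(\Pi x_k)^\top$, for the clean points of the first batch, and put $Y=XO$. The corresponding ideal rows of $Y$ have covariance at least $\Lambda$, so Lemma~\ref{lem:stable} gives $Y^\top Y\succeq\frac n2\Lambda$. The matrix $X(I-OO^\top)$ involves only the noise parts, so its squared norm is at most $C(p+n)=Cn\gamma^2$ w.h.p.

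Obtain $b$ from $O^\top a'$ by setting to zero the coordinates with $\Lambda_{kk}<\gamma$. Put $\alpha=Y(Y^\top Y)^{-1}b$ and $w_0=X^\top\alpha\in\cB$. Then $O^\top w_0=b$ and $\|\alpha\|^2\le2\|b\|^2/(n\gamma)$. Hence
\[
\|w_0\|^2\le\|b\|^2+Cn\gamma^2\|\alpha\|^2\le C\gamma\|a'\|^2,
\qquad
\|\Lambda^{1/2}O^\top(a'-w_0)\|^2\le\gamma\|a'\|^2 .
\]

\emph{Projection.} Let $w=P_{\cP}w_0$. Since $T_+\preceq\Sigma$, Lemma~\ref{lem:reduce} gives $(w_0-w)^\top T_+(w_0-w)\le128M\|w_0\|^2$. The triangle inequality for the seminorm defined by $T_+$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:first}
W.h.p.\ the first stage returns a symmetric $\hat S$ with $\|\hat S-S\|_\infty\le C(\cR+\kappa)$. It runs in polynomial time if $\epsilon=0$ or $N\ge Cr^2\log(2r)$.
\end{proposition}
\begin{proof}
Gaussian conditional means are linear, so
\begin{equation}\label{eq:ridge}
a^\top\Xi a=\min_{w\in\cP}\big\{(a-w)^\top\Sigma(a-w)+2M\|w\|^2\big\}.
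\end{equation}
We have $\Sigma\preceq MI+T_+$ and $\gamma\kappa\le C(\cR+\kappa)\le1$. Thus \eqref{eq:proxy} with $a=e_l$ gives $\Xi_{ll}\le C$. Apply Lemma~\ref{lem:condvar} with $y=x_l$ and $y=x_l\pm x_m$, and polarize. This gives $\|\hat\Xi-\Xi\|_\infty\le C\rho_N$, since projection onto the PSD cone at most doubles the error. So replacing $\hat\Xi$ by $\Xi$ changes \eqref{eq:qp} by at most $C\rho_N$.

Let $Q(b)=b^\top(S_{AA})^{-1}b$ and $a_0=S_{\cdot A}(S_{AA})^{-1}b$. Then $(a_0)_A=b$, $\|a_0\|_1\le2M^2$, and $\Theta a_0$ is supported on $A$. Consequently,
\begin{equation}\label{eq:pyth}
(a_0+u)^\top\Theta(a_0+u)=Q(b)+u^\top\Theta u\qquad\text{whenever }u_A=0 .
\end{equation}
Every $w\in\cP$ vanishes on $A$. Since $\Sigma\preceq\Theta+T_+$, equations \eqref{eq:proxy}--\eqref{eq:pyth} give $a_0^\top\Xi a_0\le Q(b)+C\gamma\kappa$.

Conversely, let $a$ be feasible in \eqref{eq:qp} and let $w\in\cP$. By \eqref{eq:pyth} and $\Sigma\succeq\Theta-MP_{\mathcal V}$,
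\[
(a-w)^\top\Sigma(a-w)\ge Q(b)-2M\|P_{\mathcal V}a\|^2-2M\|w\|^2 .
\]
The noise term in \eqref{eq:ridge} cancels the last term, so $a^\top\Xi a\ge Q(b)-C\kappa$.

Hence $|\hat Q(b)-Q(b)|\le C(\cR+\kappa)$ for the three vectors $b$. This estimates $(S_{AA})^{-1}$ to the same order. Its eigenvalues lie in $[1/M,M]$, so inversion preserves the bound. For $\hat S_{ii}$, use any pair that contains $i$.
\end{proof}

\section{Refinement and Proof of the Main Result}
\label{app:second}

Call a PSD form $\tilde\Sigma$ on a subspace $\cW$ \emph{$\delta$-accurate} if
\[
|u^\top(\tilde\Sigma-\Sigma)u|\le\delta\,u^\top(\Sigma+I)u\qquad(u\in\cW).
\]

\begin{lemma}\label{lem:accurate}
Let $N\ge Cp$. Given a subspace of dimension $q$ and a batch of size $n\ge Cp$, w.h.p.\ one can find a $\delta_q(n)$-accurate form on it, where
\begin{enumerate}
\item[(a)] $\delta_q(n)=C(\epsilon+\sqrt{(q+\ell)/n})$, in polynomial time if $\epsilon=0$;
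\item[(b)] $\delta_q(n)=C(\epsilon\sqrt q\log N+\sqrt{(q+\ell)/n})$, in polynomial time, if $N\ge Cr^2\log(2r)$.
\end{enumerate}
Part (b) uses a preconditioner computed once from $N/5$ other samples.
\end{lemma}
\begin{proof}
For (a), use Lemma~\ref{lem:cov}(a), or the sample covariance if $\epsilon=0$.

For (b), apply Lemma~\ref{lem:reduce} with $\cB=\R^p$, and let $F$ be an orthonormal basis of its output. Lemma~\ref{lem:cov}(b) gives an estimate $\hat\Gamma$ of $F^\top\Sigma F$ with relative error $1/2$. Put $H_0=F\hat\Gamma F^\top+I$. Since $\|\Sigma^{1/2}(I-FF^\top)\|\le C$, we have $cH_0\preceq\Sigma+I\preceq CH_0$.

Let $B$ be an $H_0$-orthonormal basis of the given subspace, and put $y_k=B^\top x_k$. The ideal points now have covariance at most $CI$. W.h.p.\ they all satisfy
\[
\|y_k\|^2\le C(q+\log n),\qquad |y_k^\top y_l|\le C\sqrt q\log n\quad(k\ne l).
\]
Delete the observed points that violate the first bound. Then repeatedly delete both members of a pair that violates the second. Output $\frac1n\sum y_ky_k^\top$ over the remaining points.

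Let $b\le2\epsilon n+C\ell$ be the number of corrupted points. Every deletion removes at least one of them. So the output is obtained from the ideal sample covariance by dropping at most $2b$ terms and adding at most $b$ terms. Each of these two families obeys the displayed bounds. By Gershgorin's theorem for its Gram matrix, each contributes a matrix of norm at most $C(q+\log n+b\sqrt q\log n)/n$. Since $n\ge p\ge q$, this is at most $C(\epsilon\sqrt q\log n+\sqrt{q/n})$. Lemma~\ref{lem:stable} bounds the error of the ideal sample covariance.
\end{proof}

Call a symmetric $S_0$ a \emph{$t$-estimate} if $\|S_0-S\|_\infty\le t$ and $S_0$ vanishes at every zero of $S$. A symmetric matrix with entrywise error $t$ becomes a $2t$-estimate after its off-diagonal entries are thresholded at $t$.

\begin{lemma}[One refinement step]\label{lem:refine}
Let $S_0$ be a $t$-estimate. Put $\delta=\delta_p(n)$ and $\eta=\delta_{r+1}(n)$, and assume
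\[
\delta+(\eta+\sqrt D\,t)/\sqrt\kappa\le c.
\]
Using three batches of size $n$, w.h.p.\ one obtains a $t'$-estimate with
\[
t'=C\big(\rho_n+\kappa\delta+\sqrt\kappa\,\eta+\sqrt{D\kappa}\,t\big).
\]
Apart from the calls to Lemma~\ref{lem:accurate}, this takes polynomial time.
\end{lemma}
\begin{proof}
Put $\tau=C_0(\delta+(\eta+\sqrt D\,t)/\sqrt\kappa)$ with $C_0$ large. By assumption we may take $\tau\le1/2$. Since $D\kappa\le1$, we also have $Dt\le\tau/C_0$ and $\eta\le\tau/C_0$.

Let $\Theta_0=S_0^{-1}$. A Neumann series gives $\|\Theta_0\|_{\infty\to\infty}\le2M$. The matrix $\Delta=\Theta-\Theta_0=\Theta(S_0-S)\Theta_0$ has entries at most $Ct$ and row sums at most $CDt$. Therefore
\begin{equation}\label{eq:Delta}
\|\Delta\|\le CDt,\qquad\|\Delta e_i\|\le C\sqrt D\,t .
\end{equation}
We will construct vectors $a_i$ close to $e_i$ on which $T$ nearly vanishes, and use them to measure $\Delta$.

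\emph{Step 1: the visible directions.} From the first batch obtain a $\delta$-accurate $\hat\Sigma$ on $\R^p$. Put $H=\hat\Sigma+I$, so that $H\succeq I$ and $2H\succeq\Sigma+I$. Define
\[
K=H^{-1/2}TH^{-1/2},\qquad\hat K=H^{-1/2}(\hat\Sigma-\Theta_0)H^{-1/2}.
\]
Then
\begin{equation}\label{eq:K}
\|\hat K-K\|\le2\delta+CDt\le\tau/4 .
\end{equation}
Let $E$ hold the orthonormal eigenvectors of $\hat K$ whose eigenvalues exceed $\tau$ in modulus. By Weyl's inequality there are at most $r$ of them. Let $E_\perp$ hold the other eigenvectors, with diagonal eigenvalue matrix $\Lambda_\perp$. Then $\|KE_\perp\|\le2\tau$. Put $W=H^{-1/2}E$, so that $\|W\|\le1$ and $W^\top(\Sigma+I)W\preceq2I$. The identity $I-\hat K=H^{-1/2}(I+\Theta_0)H^{-1/2}$ gives
\begin{equation}\label{eq:Eperp}
H^{1/2}E_\perp=(I+\Theta_0)H^{-1/2}E_\perp(I-\Lambda_\perp)^{-1},\qquad\|H^{1/2}E_\perp\|\le C .
\end{equation}

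\emph{Step 2: an oracle correction.} Fix $i$, and write $H^{1/2}P_{\mathcal V}e_i=E\alpha+E_\perp\zeta$. By \eqref{eq:Eperp} and Lemma~\ref{lem:structure}, $\|\zeta\|\le C\sqrt\kappa$. Hence $W\alpha=P_{\mathcal V}e_i-H^{-1/2}E_\perp\zeta$ also has norm at most $C\sqrt\kappa$. Since $Te_i=TP_{\mathcal V}e_i$, for every $\alpha'$ we have
\begin{equation}\label{eq:T}
T(e_i-W\alpha')=TH^{-1/2}\big(E(\alpha-\alpha')+E_\perp\zeta\big).
\end{equation}
In particular, $a^*=e_i-W\alpha$ satisfies $|a^{*\top}Ta^*|\le2\tau\|\zeta\|^2$, and so $a^{*\top}(\Sigma+I)a^*\le C$.

\emph{Step 3: estimating the correction.} From the second batch obtain an $\eta$-accurate form $\tilde\Sigma$ on the span of $e_i$ and the columns of $W$. The matrix $G=W^\top(\tilde\Sigma-\Theta_0)W$ is within $2\eta+2\delta\le\tau/2$ of $E^\top\hat KE$. So $\|G^{-1}\|\le2/\tau$ and $\|G-E^\top KE\|\le\tau$. Define
\[
\hat\alpha=G^{-1}W^\top(\tilde\Sigma-\Theta_0)e_i,\qquad a_i=e_i-W\hat\alpha .
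\]
By \eqref{eq:T},
\[
G(\hat\alpha-\alpha)=W^\top(\tilde\Sigma-\Sigma)a^*+W^\top\Delta a^*+E^\top KE_\perp\zeta .
\]
The three terms have norms at most $C\eta$, $C\sqrt D\,t$, and $C\tau\sqrt\kappa$; the second bound uses \eqref{eq:Delta} and $D\kappa\le1$. Thus
\[
\|G(\hat\alpha-\alpha)\|\le C\tau\sqrt\kappa,\qquad\|\hat\alpha-\alpha\|\le C\sqrt\kappa .
\]
The vector $u_i=E(\alpha-\hat\alpha)+E_\perp\zeta$ therefore satisfies $\|u_i\|\le C\sqrt\kappa$. Using $\|G-E^\top KE\|\le\tau$ and $\|KE_\perp\|\le2\tau$, we also get $\|Ku_i\|\le C\tau\sqrt\kappa$. By \eqref{eq:T}, for all $i,j$,
\[
\|a_i-e_i\|\le C\sqrt\kappa,\qquad|a_i^\top Ta_j|=|u_i^\top Ku_j|\le C\tau\kappa .
\]

\emph{Step 4: the update.} Since $\Sigma-\Theta_0=\Delta+T$, the last display and \eqref{eq:Delta} give
\[
|a_i^\top(\Sigma-\Theta_0)a_j-\Delta_{ij}|\le C(\sqrt{D\kappa}\,t+D\kappa t+\tau\kappa)\le C\tau\kappa .
\]
Also $a_i^\top\Sigma a_i\le C$. So the third batch estimates every $a_i^\top\Sigma a_j$ within $C\rho_n$, by Lemma~\ref{lem:condvar} with $q=1$ and polarization. Adding the resulting estimate of $\Delta$ to $\Theta_0$ gives $\Theta_1$ with $\|\Theta_1-\Theta\|_\infty\le h$, where $h=C(\rho_n+\tau\kappa)$.

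As in \cite{CLL}, find a symmetric $S_1$ with $\|S_1\|_{\infty\to\infty}\le M$ and $\|\Theta_1S_1-I\|_\infty\le Mh$. This is a linear program, and $S$ is feasible. From $S_1-S=S(\Theta S_1-I)$ we get $\|S_1-S\|_\infty\le2M^2h$. Thresholding finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each part of the theorem, use the corresponding part of Lemma~\ref{lem:accurate}, and put
\[
R(n)=\rho_n+\kappa\delta_p(n)+\sqrt\kappa\,\delta_{r+1}(n).
\]
Since $r\le\kappa p$, the number $R=R(N)$ has order $\cR$ in part (a), and order $\cR+\kappa\epsilon\sqrt p\log N$ in part (b). Let $c_1$ be a small constant. If $R>c_1\kappa$, Proposition~\ref{prop:first} already gives the stated bounds.

Suppose that $R\le c_1\kappa$. Then $N\ge Cp$, and in part (b) we have $\epsilon\sqrt p\log N\le1$. Proposition~\ref{prop:first} yields a $t_0$-estimate with $t_0=C\kappa$. Put $J=\lceil\log_4(\kappa/R)\rceil$. For $j=1,\dots,J$, apply Lemma~\ref{lem:refine} with $n_j=\lfloor2^{j-J}N/12\rfloor$. This uses at most $N/2$ samples, and
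\[
R(n_j)\le C2^{(J-j)/2}R\le Cc_1^{3/4}\kappa .
\]
If $c_1$ and $D\kappa$ are small, induction shows that the hypothesis of the lemma holds in every round and that $t_j\le t_{j-1}/4+CR(n_j)\le t_0$. Consequently
\[
t_J\le4^{-J}t_0+CR\sum_{j\le J}4^{-(J-j)}2^{(J-j)/2}\le CR .
\]
Finally, $J\le C\log N\le Cp$, so the union bound involves $O(p^4)$ events.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inertia}]
Use half of the sample to get a $t$-estimate from Theorem~\ref{thm:main}. Use the other half to form $\hat K$ as in Step~1 above. The hypotheses on $\nu$ make $\delta+Dt$ a sufficiently small multiple of $\nu$. The first inequality in \eqref{eq:K}, which needs only that $\delta$ and $Dt$ are small, then makes $\|\hat K-K\|$ a small multiple of $\nu$.

Let $l_k<1$ be the eigenvalues of $\Theta^{1/2}L\Theta^{1/2}$. By the min--max principle, they have the same signs as those of $L$, and the nonzero ones have modulus at least $\nu/M$. The eigenvalues of $T$ relative to $\Sigma+\Theta$ are $l_k/(2-l_k)$. The matrices $H$ and $\Sigma+\Theta$ are comparable up to constants. Hence $K$ has the inertia of $L$, and its nonzero eigenvalues have modulus at least $c\nu$. Thresholding the eigenvalues of $\hat K$ recovers the inertia.
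\end{proof}

\section{Proofs of the Information-Theoretic Limits}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $e=(e_1+e_2)/\sqrt2$, $S_0=I$, and $S_1=I+2\beta ee^\top$. Then $S_1$ has one edge, of weight $\beta$, and $S_1^{-1}=I-bee^\top$ with $b=2\beta/(1+2\beta)$. Both matrices satisfy (F2) with $M=3$. If $\Sigma=S_k^{-1}+T$, then $\range(L)=S_k\range(T)$. As in Lemma~\ref{lem:structure}, the leverage of this space is at most $81$ times that of $\range(T)$.

(i) Take $L=0$. By Pinsker's inequality, the two Gaussian densities $\varphi_0,\varphi_1$ are within total variation distance $\beta\le\epsilon$. The density proportional to $\max\{\varphi_0,\varphi_1\}$ dominates $(1-\epsilon)\varphi_k$ for both $k$. It is therefore a Huber contamination of both laws.

(ii) First take $L=0$ and place the edge at any of the $\binom p2$ pairs. Each law has Kullback--Leibler divergence at most $2\beta^2$ from $\cN(0,I)$. Fano's inequality proves the claim for $N\le c\log p/\beta^2$.

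It remains to treat $N\le r$ with $r\ge\log p$. Let $B$ be a $p\times r$ standard Gaussian matrix, and put $\Sigma=S_k^{-1}+s^2BB^\top$. With probability at least $0.99$, we have $B^\top B\succeq\frac p4I$ and all rows of $B$ have squared norm at most $Cr$. Both models then lie in $\cF_\beta$, because $\mu\ge C$. The data matrix divided by $s$ is $GB^\top+Z_k/s$. Here $G$ is an $N\times r$ standard Gaussian matrix, $Z_k$ has $\cN(0,S_k^{-1})$ rows, and $G,B,Z_k$ are independent. Since $G$ has full row rank, $GB^\top$ has a density on $\R^{N\times p}$. Translation is continuous in $L^1$, so the total variation distance between the two mixtures tends to zero as $s\to\infty$. This proves (ii).

(iii) Put $m=p-2$ and $t=81\beta/\kappa\le1/8$. Let $v$ be uniform on $\{\pm m^{-1/2}\}^m$, placed in the last $m$ coordinates, and set
\[
\Sigma_v=S_1^{-1}+(\sqrt b\,e+\sqrt t\,v)(\sqrt b\,e+\sqrt t\,v)^\top=I+E_v,
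\qquad E_v=\sqrt{bt}\,(ev^\top+ve^\top)+tvv^\top .
\]
The rank-one term has leverage at most $\max\{\beta/t,1/m\}\le\kappa/81$, so this model lies in $\cF_\beta$. We compare the mixture over $v$ with $\cN(0,I)$, whose graph is empty.

Gaussian integration shows that the likelihood ratios for $v$ and $v'$ have inner product $\det(I-E_vE_{v'})^{-N/2}$. With $\xi=v^\top v'$, a $2\times2$ calculation gives
\[
\det(I-E_vE_{v'})=(1-bt\xi-t\xi)(1-bt\xi+t\xi).
\]
Use $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, then Cauchy--Schwarz, and the fact that $\xi$ is sub-Gaussian with variance proxy $1/m$:
\[
1+\chi^2\le\E\exp(Nbt\xi+2Nt^2\xi^2)\le\exp\Big(\frac{N^2b^2t^2}{m}\Big)\Big(1-\frac{8Nt^2}{m}\Big)^{-1/4}.
\]
We have $N\beta^2\le c\kappa\sqrt p$ and $\kappa\sqrt p\ge1$, so both $Nbt/\sqrt m$ and $Nt^2/m$ are small. The total variation distance is then at most $1/3$, and every test errs with probability at least $1/3$ under one hypothesis.
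\end{proof}

\section{Proof of the Computational Limit}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
\emph{Nominal laws.} Let $e=(e_1+e_2)/\sqrt2$. Let $B$ consist of $r$ orthonormal discrete cosine vectors on the last $p-2$ coordinates, so that its range has leverage at most $2r/(p-2)$. For a large $s$, we generate
\[
x=ye+sBu+z,
\]
where $z$ is an independent standard Gaussian vector in the orthogonal complement of $e$ and $\range(B)$. It remains to specify the law of $(y,u)\in\R\times\R^r$.

Under the null, $(y,u)$ is standard Gaussian. Then $S=I$ and $L=(1-s^{-2})BB^\top$.

Under the alternative indexed by a unit vector $v$, take $y\sim\cN(0,1)$ and $v^\top u\mid y\sim\cN(\delta y,\delta^2)$, where $\delta^2=\epsilon/8$. On $v^\perp$, the vector $u$ is independent and standard Gaussian. Put $b=s^2\delta^2/(2s^2\delta^2-1)$, which lies in $[\frac12,\frac23]$ for large $s$, and let $S=(I-bee^\top)^{-1}$. Then $S_{12}\ge1/2$, and (F2) holds with $M=3$. In the basis $(e,B)$,
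\[
\Sigma-S^{-1}=\begin{pmatrix}b&s\delta v^\top\\ s\delta v&s^2(I-vv^\top+2\delta^2vv^\top)-I\end{pmatrix},
\]
and this difference vanishes on the orthogonal complement. The lower block is positive definite and its Schur complement is zero. So the matrix is PSD of rank $r$, and so is $L$. As $s\to\infty$, $\range(L)$ tends to $\range(B)$ uniformly in $v$. All these models therefore lie in $\cF_{1/2}$ for large $s$.

\emph{Contamination.} Given $y$, put $a=\delta y$ and $m=\epsilon/2+4a^2$. We seek a probability measure $\nu_y$ whose first three moments are
\[
m_1=-\frac am,\qquad m_2=\frac{(1+m)(1-\delta^2)-a^2}{m},\qquad m_3=-\frac{a^3}{m}.
\]
Let $s_2=m_2-m_1^2$ and $s_3=m_3-3m_1s_2-m_1^3$. Since $a^2\le m/4$ and $\delta^2\le1/4$,
\[
\max\{\tfrac12,m_1^2\}\le\frac{1+m}{2m}\le s_2\le\frac3\epsilon,\qquad\frac{|s_3|}{s_2}\le\frac{|a|}2+4|m_1| .
\]
The mean-zero law on the two roots of $\xi^2-(s_3/s_2)\xi-s_2$ has second and third moments $s_2$ and $s_3$. Shift it by $m_1$ to get $\nu_y$. Its atoms have modulus at most $|a|/2+C/\sqrt\epsilon$.

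Let $A_y$ be the law of the sum of a $\cN(0,\delta^2)$ variable and an independent variable that equals $a$ with probability $1/(1+m)$ and has law $\nu_y$ otherwise. The first three moments of $A_y$ are $0,1,0$.

Let $\varphi$ be the standard normal density and put $g(y)=\varphi(y)(1+m)/(1+\epsilon)$. This is a density, because $m$ has mean $\epsilon$ under $\varphi$. Define the observed laws as follows. Under $P_0$, $y\sim g$ and $u$ is independent and standard Gaussian. Under $P_v$, $y\sim g$, $v^\top u\mid y\sim A_y$, and $u$ is independent and standard Gaussian on $v^\perp$. Each of these laws dominates $1/(1+\epsilon)\ge1-\epsilon$ times its nominal law, so it is a Huber contamination of that law.

\emph{Correlations.} We have $1+\chi^2(\cN(\xi,\delta^2)\,\|\,\cN(0,1))\le e^{\xi^2}/\delta$. By convexity and the bound on the atoms,
\[
\chi:=\int\chi^2\big(A_y\,\|\,\cN(0,1)\big)g(y)\,dy\le\delta^{-1}\!\int e^{C/\epsilon+y^2/8}g(y)\,dy\le e^{C/\epsilon}.
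\]
Put $\lambda_v=dP_v/dP_0-1$. Given $y$, its Hermite expansion in $v^\top u$ starts at degree four. Hence
\[
|\E_0\lambda_v\lambda_{v'}|\le(v^\top v')^4\chi .
\]
Random sign vectors and Hoeffding's inequality give a set of $\lfloor\exp(r^{\eta/2}/4)\rfloor$ unit vectors with $(v^\top v')^4\le r^{\eta-2}$ for $v\ne v'$. Restrict $v$ to this set. By hypothesis, we may assume $4N\chi\le r^{2-\eta}$.

\emph{Counting queries.} We follow the statistical dimension argument of \cite{FGRVX}. Fix a query $\phi$, with means $\pi_0$ and $\pi_v$, and put $\Delta_v=\pi_v-\pi_0$. Suppose that $\pi_0$ is not a valid answer for $P_v$. Then $|\Delta_v|>1/N$ and $\pi_v(1-\pi_v)<N\Delta_v^2$, so
\[
0<\Var_0\phi\le\pi_0(1-\pi_0)\le\pi_v(1-\pi_v)+|\Delta_v|\le2N\Delta_v^2 .
\]
If this happens for $k$ vectors with $\Delta_v$ of the same sign, Cauchy--Schwarz gives
\[
\frac{k^2\Var_0\phi}{2N}\le\Big(\E_0(\phi-\pi_0)\sum_v\lambda_v\Big)^2\le\Var_0\phi\,\Big(k\chi+\frac{k^2}{4N}\Big).
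\]
Thus $k\le4N\chi\le r^2$. So the answer $\pi_0$ is valid for all but $2r^2$ alternatives.

Let the oracle answer $\pi_0$ whenever this is valid. Given only these answers, the algorithm returns the empty graph with probability at least $2/3$, since it is correct under $P_0$. If it makes at most $Q$ queries, its error probability for a uniformly random alternative is therefore at least
\[
\frac23-\frac{2r^2Q}{\lfloor\exp(r^{\eta/2}/4)\rfloor}.
\]
This must be at most $1/3$, which proves the theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CPW} V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, ``Latent variable graphical model selection via convex optimization,'' \emph{Ann. Statist.}, vol. 40, 2012.
\bibitem{PS} C. Peng and X. Shen, ``Robust latent variable graphical models: Exact recovery and fundamental limits,'' arXiv:2610.27010, 2026.
\bibitem{RZ} Z. Ren and H. H. Zhou, ``Discussion: Latent variable graphical model selection via convex optimization,'' \emph{Ann. Statist.}, vol. 40, pp. 1989--1996, 2012.
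\bibitem{RSZZ} Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou, ``Asymptotic normality and optimalities in estimation of large Gaussian graphical models,'' \emph{Ann. Statist.}, vol. 43, 2015.
\bibitem{FLM} J. Fan, Y. Liao, and M. Mincheva, ``Large covariance estimation by thresholding principal orthogonal complements,'' \emph{J. Roy. Statist. Soc. B}, vol. 75, 2013.
\bibitem{RSVP} R. D. Shah, B. Frot, G.-A. Thanei, and N. Meinshausen, ``RSVP-graphs: Fast high-dimensional covariance matrix estimation under latent confounding,'' arXiv:1811.01076, 2018.
\bibitem{LT} P.-L. Loh and X. L. Tan, ``High-dimensional robust precision matrix estimation: Cellwise corruption under $\epsilon$-contamination,'' \emph{Electron. J. Statist.}, vol. 12, 2018.
\bibitem{CGR} M. Chen, C. Gao, and Z. Ren, ``Robust covariance and scatter matrix estimation under Huber's contamination model,'' \emph{Ann. Statist.}, vol. 46, 2018.
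\bibitem{DKKLMS} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, ``Robust estimators in high dimensions without the computational intractability,'' \emph{SIAM J. Comput.}, vol. 48, 2019.
\bibitem{DKS} I. Diakonikolas, D. Kane, and A. Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{Proc. FOCS}, 2017.
\bibitem{DKoS} I. Diakonikolas, W. Kong, and A. Stewart, ``Efficient algorithms and lower bounds for robust linear regression,'' in \emph{Proc. SODA}, 2019.
\bibitem{ABCS} D. Adil, J. B{\l}asiok, H. Chen, and D. N. Sridharan, ``On efficient robust regression with subquadratic samples,'' arXiv:2605.18042, 2026.
\bibitem{SIFT} I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian, ``List-decodable mean estimation in nearly-PCA time,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{RY} P. Rousseeuw and V. Yohai, ``Robust regression by means of S-estimators,'' in \emph{Robust and Nonlinear Time Series Analysis}. Springer, 1984.
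\bibitem{Net} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, ``Non-convex robust PCA,'' in \emph{Proc. NeurIPS}, 2014.
\bibitem{HKZ} D. Hsu, S. M. Kakade, and T. Zhang, ``Robust matrix decomposition with sparse corruptions,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{WWR} W. Wang, M. J. Wainwright, and K. Ramchandran, ``Information-theoretic bounds on model selection for Gaussian Markov random fields,'' in \emph{Proc. ISIT}, 2010.
\bibitem{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, ``Statistical algorithms and a lower bound for detecting planted cliques,'' \emph{J. ACM}, vol. 64, 2017.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{CLL} T. Cai, W. Liu, and X. Luo, ``A constrained $\ell_1$ minimization approach to sparse precision matrix estimation,'' \emph{J. Amer. Statist. Assoc.}, vol. 106, 2011.
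\end{thebibliography}

\end{document}
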